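\documentclass[11pt,reqno]{article}
\usepackage[letterpaper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=magenta,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{(Approximate) Triple Products in Class-Two Groups:\\ Meeting the Packing Bound and the Gowers Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
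\maketitle

\begin{abstract}
We construct finite nilpotent groups of class two and order $n^2\,2^{O(\log^{4/5}n)}$ that satisfy the Triple Product Property for $n\times n$ matrices. To our knowledge, the smallest groups of any kind previously known to do so, found by Cohn and Umans (2003), have order $n^{2+\Theta(1/\log\log n)}$, and no finite solvable groups were known to reach $n^{2+o(1)}$.

We use them to address a case left open by Uffenheimer and Weinstein, who approximate a matrix product by one convolution in a group of order $rn^2$. For $r\ll n$, their scheme has error $\Omega(1/r)$ if all non-linear irreducible representations have degree at least $4r^3$. We show that this threshold is sharp up to a constant factor. If $1\le d\le n^{6/5}$ and $K=r^3/d$ exceeds an absolute constant, then all these degrees can be at least $d$ while the error is at most $\frac1r2^{-\Omega(\log^{5/4}K)}$. The corresponding barrier for exact multiplication, due to Blasiak, Cohn, Grochow, Pratt and Umans, is likewise tight up to a factor $|G|^{o(1)}$. Finally, we prove that in class-two groups of prime exponent the error is at least $2^{-O(\log^5r)}-1/n$, so the best tradeoff in this class is quasi-polynomial. These results concern the order of the group, and do not give a faster algorithm.
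\end{abstract}

\section{Introduction}

The group-theoretic approach to matrix multiplication \cite{CU03,CKSU05} places the entries of two $n\times n$ matrices in the group algebra of a finite group $G$, and reads their product off one convolution. Rows and columns are indexed by sets $S,T,U\subseteq G$ of size $n$. The terms that reach the output correspond to the solutions of
\begin{equation}\label{eq:tpp}
s_1s_2^{-1}\,t_1t_2^{-1}\,u_1u_2^{-1}=1,\qquad s_i\in S,\ t_i\in T,\ u_i\in U.
\end{equation}
There are $n^3$ \emph{trivial} solutions, with $s_1=s_2$, $t_1=t_2$ and $u_1=u_2$. If there are no others, the product is exact, and $G$ satisfies the \emph{Triple Product Property} (TPP) for size $n$. This forces $|G|\ge n^2$. A family of such groups with $|G|=n^{2+o(1)}$ is said to \emph{meet the packing bound}.

Uffenheimer and Weinstein \cite{UW25} recently carried this framework over to approximate matrix multiplication (AMM). Call $(S,T,U)$ an \emph{indexing triplet} of size $n$ if the three sets have size $n$ and $|S^{-1}T|=|T^{-1}U|=|S^{-1}U|=n^2$.\footnote{Definition 5.1 of \cite{UW25} lists only the first two products. The third gives distinct output entries distinct coefficients, and is used in the proof of their Lemma 5.5. Our constructions are valid under either convention. Our lower bounds assume all three conditions.} Let $\rho=\rho(S,T,U)$ be the number of solutions of \eqref{eq:tpp}, and define the \emph{error} of the triplet by
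\[
\cE=\frac{\rho-n^3}{n^4-n^3}.
\]
Their randomized algorithm, PolyForm, outputs a matrix $\bC$. The worst case of $\E\|\bC-\bA\bB\|_F^2/(\|\bA\|_F^2\|\bB\|_F^2)$ lies between $\cE$ and $2\cE$ (Lemma~\ref{lem:polyform}).

How small can $\cE$ be when $|G|\le rn^2$? Let $d(G)$ be the least degree of a non-linear irreducible complex representation of $G$, with $d(G)=\infty$ for abelian groups. Corollary 5.4 and Lemma 5.5 of \cite{UW25}, the latter following Gowers \cite{Gow08}, state that
\begin{equation}\label{eq:gowers}
\rho\ \ge\ \frac{n^6}{|G|}-n^3\sqrt{\frac{|G|}{d(G)}}\ \ge\ \frac{n^4}{r}\left(1-\sqrt{\frac{r^3}{d(G)}}\right).
\end{equation}
For the exact TPP this is the barrier of Blasiak, Cohn, Grochow, Pratt and Umans \cite[Theorem 3.2]{BCG+23}. When $d(G)\ge4r^3$ it gives $\cE\ge\frac1{2r}-\frac1n$, so the error decays only linearly in $r$. The case of smaller $d(G)$ is left open in \cite{UW25}.

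The closest constructions we know are those of Cohn and Umans. Symmetric groups meet the packing bound with $|G|=n^{2+O(1/\log\log n)}$ \cite[Theorem 3.3]{CU03}, but they have $d(G)\le\log|G|$. Real Heisenberg groups meet a Lie analogue of the packing bound. That argument needs sums of squares not to vanish, and the finite solvable examples in \cite[Section 7.1]{CU03} reach only the exponents $2.5$ and $2.4811\ldots$ in place of $2$. On the negative side, nilpotent groups of bounded class and bounded exponent do not meet the packing bound \cite{BCC+17b}, and Murthy \cite{Mur26} bounds triples of \emph{subgroups} in class two.

\subsection{Our Contributions}

A \emph{class-two group} is a finite non-abelian group whose commutators are central. Throughout, $n\ge2$ and $\log$ is base $2$. Our main construction shows that class-two groups meet the packing bound, at a faster rate than the one known for symmetric groups.

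\begin{theorem}[Class Two Meets the Packing Bound]\label{thm:packing}
For every $n$ there is a class-two group of prime exponent and order at most $n^2\,2^{O(\log^{4/5}n)}$ that satisfies the TPP for size $n$.
\end{theorem}

In these groups one can raise $d(G)$ at the price that \eqref{eq:gowers} predicts. As a result, the linear tradeoff fails as soon as $r^3/d(G)$ is a large constant.

\begin{theorem}[The Threshold $r^3$ is Sharp]\label{thm:threshold}
There are absolute constants $c_0,C_0>0$ with the following property. Let $1\le d\le n^{6/5}$, and suppose that $K=r^3/d\ge C_0$. Then some class-two group $G$ of prime exponent, with $|G|\le rn^2$ and $d(G)\ge d$, has an indexing triplet of size $n$ with
\[
\cE\le\frac1r\cdot2^{-c_0\log^{5/4}K}.
\]
If moreover $\log K\ge C_0\log^{4/5}n$, the triplet can be chosen with $\cE=0$.
\end{theorem}

For $d=1$ the error is $2^{-\Omega(\log^{5/4}r)}$, uniformly in $n$, which decays faster than every power of $r$. Some restriction on $d$ is necessary, since $d(G)^2\le|G|$ forces $d\le K^{1/5}n^{6/5}$. In the exact setting, we obtain the least possible order up to a subpolynomial factor, for all $n$ and $d$.

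\begin{corollary}[The Exact Barrier is Tight]\label{cor:exact}
For $d\ge2$, let $g(n,d)$ be the least order of a non-abelian group with $d(G)\ge d$ that satisfies the TPP for size $n$. With $N=\max\{n^2d^{1/3},d^2\}$,
\[
N/2\ \le\ g(n,d)\ \le\ N\cdot2^{O(\log^{4/5}N)}.
\]
\end{corollary}

Finally, in the class of groups we use, the quasi-polynomial form of the tradeoff cannot be improved. The exponents of the logarithms in our upper and lower bounds do not match.

\begin{theorem}[Quasi-Polynomial Lower Bound]\label{thm:lower}
Let $G$ be a class-two group of prime exponent with $|G|\le rn^2$, where $r\ge2$. With absolute implied constants:
\begin{enumerate}
\item[(a)] Every indexing triplet of size $n$ in $G$ has $\cE\ge2^{-O(\log^5r)}-1/n$.
\item[(b)] If $G$ satisfies the TPP for size $n$, then $r\ge2^{\Omega(\log^{1/2}n)}$.
\end{enumerate}
\end{theorem}

Here $r$ measures the order of the group, not the running time. We have no near-linear convolution algorithm for our groups. By Theorem~\ref{thm:packing}, such an algorithm would multiply matrices in $n^{2+o(1)}$ operations.

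\subsection{Technical Overview}

\subsubsection{Exact Triple Products (Theorem~\ref{thm:packing})}

We start from the Heisenberg construction of \cite[Proposition 7.1]{CU03}. For a bilinear map $\beta$, multiply triples by
\begin{equation}\label{eq:heis}
(x,y,z)(x',y',z')=(x+x',\ y+y',\ z+z'+2\beta(x,y')).
\end{equation}
Take $S=\{(x,0,0)\}$ and $T=\{(0,y,0)\}$. The TPP then asks that $z-z'-2\beta(x-x',y')\ne0$ for distinct elements of $U$. Over $\R$, the inner product and $U=\{(x,x,\|x\|^2)\}$ turn this expression into $\|x-x'\|^2$. The same choice works modulo $p$ if the entries stay below about $\sqrt p$, as in the sphere-based matching vector families of \cite{DGY11}. But this gives up half the digits of every entry, so $|U|$ is only about $\sqrt{|S|}$.

To use almost all digits, we let $y$ be a \emph{permutation of the digits} of $x$, so that a high digit of $x$ meets its own copy in a low position of $y$. No product of two matched digits then wraps around. Products of two high digits still do, and we cancel them using a sequence of bilinear forms $\beta_1,\dots,\beta_m$, each acting on a sliding window of coordinates. The digits are revealed in $m$ steps. At the first step $\tau$ where two elements differ, the digits that could make $\beta_\tau$ wrap around are common to both, and their contribution cancels. What remains is a sum of squares plus a smaller error. Each form costs one central coordinate, which is cheap when the windows are wide.

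The use of digits and convexity goes back to Behrend \cite{Beh46}. See \cite{HPVZ26} for recent point--line matchings obtained by reducing integer constructions modulo a prime.

\subsubsection{Approximate Triple Products (Theorem~\ref{thm:threshold})}

A direct product with an abelian group increases $n$ and keeps both $|G|/n^2$ and $\rho/n^4$ fixed. Next we adjoin $3k$ commuting generators that pair non-degenerately with the old ones under every non-trivial character of the central coordinates. This makes $d(G)\ge p^{3k}$. It multiplies $n$ by $p^k$ and $|G|$ by $p^{3k}$, so $r$ grows only by $p^k$.

\subsubsection{The Lower Bound (Theorem~\ref{thm:lower})}

By \eqref{eq:gowers} we may assume that the exponent $p$ is at most $4r^3$, which lets us use the polynomial method of \cite{CLP17,EG17}. Fox and Lov\'asz \cite{FL17} turn that method into a counting theorem in $\F_p^k$ by passing to random subspaces. We pass to random images of a small free class-two group. Its commutator subgroup holds many degenerate solutions, which sampling cannot remove. We handle them by comparing a weighted slice rank bound with the optimal tri-colored sum-free sets of \cite{KSS18}. The contribution of the center is the same on both sides and cancels.

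\section{Preliminaries}

A triplet is indexing exactly when every solution of \eqref{eq:tpp} with $s_1=s_2$, or $t_1=t_2$, or $u_1=u_2$ is trivial. Passing to subsets of a common size preserves this property and the TPP, and does not increase $\rho$. Indexing triplets have $\rho\le n^4$, so
\begin{equation}\label{eq:err}
\rho/n^4-1/n\ \le\ \cE\ \le\ \rho/n^4.
\end{equation}

\subsection{Constructions}\label{sec:constructions}

\paragraph{Groups from bilinear maps.} Let $p$ be an odd prime, $V,Z$ finite vector spaces over $\F_p$, and $\kappa:V\times V\to Z$ a bilinear map. Let $G(\kappa)$ be the set $V\times Z$ with the product
\[
(v,z)(v',z')=(v+v',\ z+z'+\kappa(v,v')).
\]
Then $Z$ is central, with abelian quotient $V$. Since $(v,z)^j=(jv,jz+\binom j2\kappa(v,v))$, the group has exponent $p$. Conversely, suppose that $F$ has exponent $p$ and $Z$ is a central subgroup with $F/Z\cong\F_p^k$. Lift a basis to $g_1,\dots,g_k$ and write elements as $g_1^{v_1}\cdots g_k^{v_k}z$. This identifies $F$ with some $G(\kappa)$.

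\paragraph{Three subspaces.} In $\F_p^b\times\F_p^b$, the subspaces $\{(x,0)\}$, $\{(0,x)\}$ and $\{(x,x)\}$ form an indexing triplet of size $p^b$ with $\rho=p^{4b}$.

\paragraph{Direct products.} The product of two indexing triplets is an indexing triplet in the product group. Both the size and $\rho$ multiply.

\section{Meeting the Packing Bound in Class Two}

Fix integers $J\ge2$ and $1\le m\le J^2$. Put $M=2^{J+4}$, and choose a prime $p$ with $2J^2M^{J+1}<p\le4J^2M^{J+1}$. Then
\begin{equation}\label{eq:p}
J^2\le\log p\le J^2+9J.
\end{equation}

\paragraph{The alphabet.} Let $\cD$ be a maximal subset of $\{0,\dots,M-1\}^{J^2}$ with pairwise Euclidean distances at least $3J$. The number of vectors in $\Z^{J^2}$ of norm less than $3J$ is at most
\[
e^{J^2/2}\Big(\sum_{i\in\Z}e^{-i^2/18}\Big)^{J^2}\le\big(\sqrt e\,(1+\sqrt{18\pi})\big)^{J^2}<16^{J^2}.
\]
By maximality, $|\cD|\ge(M/16)^{J^2}=2^{J^3}$. We write a letter $c\in\cD$ as $(c_0,\dots,c_{J-1})$ with $c_a\in\Z^J$.

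\paragraph{The forms.} Let $\Lambda=(\Z^J)^{m+J-1}$, and denote the blocks of $x\in\Lambda$ by $x_1,\dots,x_{m+J-1}$. Define $\beta=(\beta_1,\dots,\beta_m):\Lambda\times\Lambda\to\Z^m$ by
\[
\beta_\tau(x,y)=\sum_{a=0}^{J-1}\ip{x_{\tau+a},\,y_{\tau+J-1-a}}.
\]

\paragraph{The encoding.} Let $\bc=(c^1,\dots,c^m)\in\cD^m$ be a word. For each $\tau$ define $x^{(\tau)},y^{(\tau)}\in\Lambda$ by
\[
x^{(\tau)}_{\tau+a}=M^ac^\tau_a,\qquad y^{(\tau)}_{\tau+J-1-a}=M^{J-1-a}c^\tau_a\qquad(0\le a<J),
\]
with all other blocks zero. Put $x(\bc)=\sum_\tau x^{(\tau)}$ and $y(\bc)=\sum_\tau y^{(\tau)}$. Superscripts such as $<\tau$ and $\ge\tau$ denote partial sums over steps.

In block $i$ of either vector, step $\tau$ can write only the base-$M$ digit in position $i-\tau$. Later steps therefore write lower digits, and
\begin{equation}\label{eq:tail}
x^{\ge\tau}_{\tau+a}=M^a(c^\tau_a+\xi^\tau_a),\qquad y^{\ge\tau}_{\tau+J-1-a}=M^{J-1-a}(c^\tau_a+\eta^\tau_a)
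\end{equation}
for some vectors $\xi^\tau,\eta^\tau\in[0,1)^{J^2}$. Define $q(\bc)\in\Z^m$ by
\[
q_\tau(\bc)=2\beta_\tau\big(x(\bc),y^{<\tau}\big)+M^{J-1}\big(\|c^\tau\|^2+2\ip{\xi^\tau,c^\tau}\big).
\]
This is an integer because $M^{J-1}\xi^\tau$ has integer entries.

\begin{lemma}[First Difference]\label{lem:first}
Suppose that the words $\bc\ne\bc'$ first differ at step $\tau$. Then the integer
\[
Q=q_\tau(\bc)-q_\tau(\bc')-2\beta_\tau\big(x(\bc)-x(\bc'),\,y(\bc')\big)
\]
satisfies $0<Q\le2J^2M^{J+1}$. In particular, $Q\not\equiv0\pmod p$.
\end{lemma}

\begin{proof}
Write $c,\xi$ for $c^\tau,\xi^\tau$, use primes for the quantities of $\bc'$, and put $\delta=c-c'$. The two words have the same $x^{<\tau}$ and the same $y^{<\tau}$. Hence the terms of $Q$ that involve $y^{<\tau}$ cancel, and $x-x'=x^{\ge\tau}-(x')^{\ge\tau}$. By \eqref{eq:tail},
\begin{align*}
Q/M^{J-1}&=\|c\|^2+2\ip{\xi,c}-\|c'\|^2-2\ip{\xi',c'}-2\ip{\delta+\xi-\xi',\,c'+\eta'}\\
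&=\|\delta\|^2+2\ip{\delta,\xi-\eta'}-2\ip{\xi-\xi',\eta'}.
\end{align*}
The vectors $\xi-\eta'$, $\xi-\xi'$ and $\eta'$ have norm at most $J$, and $3J\le\|\delta\|\le(M-1)J$. So the last expression is at least $\|\delta\|(\|\delta\|-2J)-2J^2\ge J^2$, and at most $J^2\big((M-1)^2+2(M-1)+2\big)\le2J^2M^2$.
\end{proof}

\begin{lemma}\label{lem:base}
Put $n_0=2^{mJ^3}$. There is a non-abelian group $H=G(\kappa)$ over $\F_p$ that satisfies the TPP for size $n_0$, with
\[
|H|\le2^{35J^4}n_0^2,\qquad|V|\ge n_0^2,\qquad\dim V\ge\dim Z.
\]
\end{lemma}

\begin{proof}
Let $L=\Lambda/p\Lambda$, and let $H=L\times L\times\F_p^m$ with the product \eqref{eq:heis}. Thus $V=L\times L$ and $Z=\F_p^m$. The group is non-abelian since $2\beta\ne0$ modulo $p$. Take
\[
S=L\times0\times0,\qquad T=0\times L\times0,\qquad u(\bc)=(x(\bc),y(\bc),q(\bc))\bmod p,
\]
and $U=\{u(\bc):\bc\in\cD^m\}$. The sets $S,T$ are subgroups with trivial intersection, and $TS=L\times L\times0$. Moreover,
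\[
(x,y,z)(x',y',z')^{-1}=\big(x-x',\ y-y',\ z-z'-2\beta(x-x',y')\big).
\]
By Lemma~\ref{lem:first}, $u(\bc)u(\bc')^{-1}\notin TS$ whenever $\bc\ne\bc'$. In particular $|U|=|\cD|^m\ge n_0$. Every solution of \eqref{eq:tpp} has $u_1u_2^{-1}\in TS$. Hence $u_1=u_2$, and then $s_1=s_2$ and $t_1=t_2$.

By \eqref{eq:p}, $|S|=|T|=|L|\ge p^{Jm}\ge n_0$, so we may pass to subsets of size $n_0$. Finally, since $m\le J^2$,
\[
\log|H|=\big(2J(m+J-1)+m\big)\log p\le(2Jm+3J^2)(J^2+9J)\le2mJ^3+35J^4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Take $J=\max\{2,\lceil\log^{1/5}n\rceil\}$ and $m=\lceil(\log n)/J^3\rceil\le J^2$. Then $n\le n_0\le2^{J^3}n$, so $|H|\le2^{37J^4}n^2$.
\end{proof}

\begin{remark}
The TPP above holds for any modulus larger than $2J^2M^{J+1}$. Taking powers of a fixed prime $\ell$ shows that class-two $\ell$-groups also meet the packing bound, with growing exponent.
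\end{remark}

\section{Approximate Triple Products Below the Threshold}

The next lemma raises the minimal degree. The choice of sets follows the extension lemma of Cohn and Umans \cite[Lemma 2.2]{CU03}.

\begin{lemma}[Raising the Degree]\label{lem:raise}
Let $k\ge0$, and let $H=G(\kappa)$ be non-abelian with $\dim V\ge\max\{3k,\dim Z\}$. Suppose that $H$ has an indexing triplet of size $n$ with $\rho$ solutions. Then some class-two group $G$ of exponent $p$, with $|G|=p^{3k}|H|$ and $d(G)\ge p^{3k}$, has an indexing triplet of size $p^kn$ with $p^{3k}\rho$ solutions.
\end{lemma}

\begin{proof}
Identify $V$ with a finite field. Choose a subspace $W\le V$ of dimension $3k$ and a linear surjection $\lambda:V\to Z$. On the external direct sum $W\oplus V$ define
\[
\kappa'\big((w,v),(w',v')\big)=\kappa(v,v')+\lambda(wv'),
\]
and let $G=G(\kappa')$. Then $H$ is a normal subgroup of $G$, with complement $W\times0\times0\cong W$.

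Let $\pi$ be a non-linear irreducible representation of $G$. The subgroup $Z$ acts through a character $\chi$, which is non-trivial because $G/Z$ is abelian. The subgroup $A=W\times0\times Z$ is abelian and normal, and conjugation by $(0,v,0)$ sends $(w,0,z)$ to $(w,0,z+\lambda(wv))$. So if a character $\psi$ occurs in $\pi|_A$, then so does its product with $w\mapsto\chi(\lambda(wv))$, for every $v\in V$. These factors form a group of characters of $W$. Their common kernel is zero, since $wV=V$ for $w\ne0$. Hence all $|W|$ characters of $W$ arise, and $\dim\pi\ge p^{3k}$.

Write $W=W_1\oplus W_2\oplus W_3$ with $\dim W_i=k$, and replace $(S,T,U)$ by $(SW_1,TW_2,UW_3)$. Reducing \eqref{eq:tpp} modulo $H$ shows that the two $W_i$-components in each pair are equal. They then cancel, leaving equation \eqref{eq:tpp} for $(S,T,U)$. This gives both the count and the indexing property.
\end{proof}

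\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Fix $J\ge2$, to be chosen below, and let $p$ be as in \eqref{eq:p}. Let $k\ge0$ be least with $p^{3k}\ge d$, and put $\nu=p^2n/d^{1/3}$. Since $d\le n^{6/5}$, we have $\nu^2\ge p^4d\ge p^{3k}$. Choose $m$ and $b$ as follows.
\begin{enumerate}
\item[(i)] If $\nu\le2^{J^5}$, take $b=0$ and the least $m\ge1$ with $2^{mJ^3}\ge\nu$.
\item[(ii)] Otherwise, take $m=J^2$ and the least $b$ with $2^{J^5}p^b\ge\nu$.
\end{enumerate}
In both cases $\nu\le n_0p^b\le2^{O(J^3)}\nu$.

Multiply the group of Lemma~\ref{lem:base} by $\F_p^b\times\F_p^b$ with its three subspaces. The result has the form $G(\kappa)$ with $|V|\ge(n_0p^b)^2\ge p^{3k}$, so Lemma~\ref{lem:raise} applies. It gives a group $G$ with $d(G)\ge d$ and an indexing triplet of size $n_1=n_0p^{b+k}$, where
\[
n\le n_1\le2^{O(J^3)}n,\qquad|G|\le2^{35J^4}p^kn_1^2\le2^{C_1J^4}d^{1/3}n^2,\qquad\rho=n_0^3p^{4b+3k}=\frac{n_1^4}{n_0p^k},
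\]
and $C_1$ is an absolute constant. Set $J=\lfloor(\log K/(3C_1))^{1/4}\rfloor$, which is large when $C_0$ is. Then $|G|\le(Kd)^{1/3}n^2=rn^2$.

Now pass to subsets of size $n$. In case (i) we had $\rho=n_1^3$, so $\cE=0$. In case (ii), \eqref{eq:err} and $\log K=\Theta(J^4)$ give
\[
\cE\le\frac{2^{O(J^3)-J^5}}{d^{1/3}}=\frac1r\cdot K^{1/3}\,2^{O(J^3)-J^5}\le\frac1r\cdot2^{-c_0\log^{5/4}K}.
\]
If $\log K\ge C_0\log^{4/5}n$ and $C_0$ is large enough, then $2^{J^5}\ge p^2n\ge\nu$, and we are in case (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
For the upper bound, apply Theorem~\ref{thm:threshold} with the size $n'=\max\{n,\lceil d^{5/6}\rceil\}$ and with $\log K=C_0\log^{4/5}n'$. The order is at most $K^{1/3}d^{1/3}(n')^2\le4K^{1/3}N$.

For the lower bound, we always have $|G|\ge d^2$. Put $r=|G|/n^2$. If $r\ge d^{1/3}/2$, we are done. Otherwise \eqref{eq:gowers} gives $n^3\ge n^4/(2r)$. Then $d^{1/3}>2r\ge n$, so $N=d^2\le|G|$.
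\end{proof}

\section{A Quasi-Polynomial Lower Bound}

A \emph{triangle} of subsets $X_1,X_2,X_3$ of a group is a triple in $X_1\times X_2\times X_3$ with product $1$.

\subsection{The Polynomial Method with Weights}

Fix an odd prime $p$. Let $\vartheta(\zeta)=\sum_{i=0}^{p-1}\zeta^{\,i-(p-1)/3}$, and let $\theta=\vartheta(\zeta_0)$ be its minimum over $\zeta>0$. Here $\zeta_0<1$. Recall that the \emph{slice rank} of a function of three variables is the least number of terms in a sum representing it, each term being a function of one variable times a function of the other two. It does not increase under restriction. We use three published facts.
\begin{enumerate}
\item[(F1)] A diagonal tensor with $s$ non-zero entries has slice rank $s$ \cite{Tao16,BCC+17a}.
\item[(F2)] The tensor of $n\times n$ matrix multiplication has slice rank $n^2$ over every field \cite{BCC+17a,BCC+17b}.
\item[(F3)] For fixed $p$ and $\ell\to\infty$, there are $\theta^{\ell-o(\ell)}$ triples $(a_i,b_i,c_i)$ in $\F_p^\ell$ such that $a_i+b_j+c_k=0$ if and only if $i=j=k$ \cite{KSS18,Nor19,Peb18}.
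\end{enumerate}
Hoeffding's lemma gives $\vartheta(e^{-u/(p-1)})\le p\,e^{-u/6+u^2/8}$, and $u=2/3$ yields $\theta\le pe^{-1/18}$. From now on $\zeta=\sqrt{\zeta_0}$. By Cauchy--Schwarz, $\vartheta(\zeta)\le\sqrt{p\theta}\le pe^{-1/36}$.

Let $F=G(\kappa)$ with $\dim V=k$ and $\dim Z=a$. Give the coordinates of $V$ degree $1$ and those of $Z$ degree $2$. Translations in $F$ do not increase degrees. Let $f_1,\dots,f_{k+a}$ be the coordinates of the product $w_1w_2w_3$. The indicator of $w_1w_2w_3=1$ is $\prod_i(1-f_i^{p-1})$, a polynomial of degree at most
\[
D=(p-1)(k+2a).
\]
For $Y\subseteq F$, let $P_j(Y)$ be the space of functions $Y\to\F_p$ given by polynomials of degree at most $j$. Define
\[
\Psi(Y)=(1-\zeta)\sum_{j\ge0}\zeta^{\,j-D/3}\dim P_j(Y).
\]
The number $\dim P_j(Y)$ is the rank of the evaluation functionals at the points of $Y$. Hence $\Psi$ is monotone, submodular and translation invariant, with $\Psi(\emptyset)=0$. Summing over the monomials with all exponents below $p$ gives
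\begin{equation}\label{eq:psi}
\Psi(F)=\vartheta(\zeta)^k\,\theta^a\le p^ke^{-k/36}\,\theta^a.
\end{equation}

\subsection{Triangles in the Center}

Call a triple $(w_1,w_2,w_3)$ in $F$ with product $1$ \emph{generic} if the images of $w_1,w_2$ in $V$ are linearly independent. For $Y_1,Y_2,Y_3\subseteq F$, let $\sigma(Y_1,Y_2,Y_3)\in[0,1]$ be the number of their triangles that lie in $Z^3$, divided by $|Z|^2$.

\begin{lemma}\label{lem:local}
There is a non-negative function $\iota$ on subsets of $F$ with the following properties.
\begin{enumerate}
\item[(i)] For every $Y\subseteq F$, we have $\E_{h\in F}\,\iota(Yh^{-1})\le3p\,e^{-k/36}$.
\item[(ii)] If $Y_1,Y_2,Y_3$ have no generic triangle, then $\sigma(Y_1,Y_2,Y_3)\le\iota(Y_1)+\iota(Y_2)+\iota(Y_3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ be a random union of cosets of $Z$ other than $Z$ itself, each taken independently with probability $1/(3p)$. Define
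\[
\iota(Y)=\theta^{-a}\,\E\big[\Psi(Y\cap(R\cup Z))-\Psi(Y\cap R)\big].
\]

(i) Sample $R'$ in the same way from all cosets of $Z$. By translation invariance, for every $h$,
\[
\E\big[\Psi(Y\cap R')-\Psi(Y\cap(R'\setminus Zh))\big]=\frac{\theta^a}{3p}\,\iota(Yh^{-1}).
\]
Sum this over the $p^k$ cosets $Zh$. By submodularity, the sum of the left sides is at most $\E\,\Psi(Y\cap R')\le\Psi(F)$. Now apply \eqref{eq:psi}.

(ii) A line through the origin of $V$ meets the image of $R$ with probability less than $1/3$, and different lines are sampled independently. We can therefore couple three copies $R_1,R_2,R_3$ of $R$ so that no such line meets the images of two of them. Fix an outcome, and put
\[
Y_i^*=Y_i\cap(R_i\cup Z),\qquad\Delta_i=\Psi(Y_i^*)-\Psi(Y_i\cap R_i).
\]
A triangle of $Y_1^*,Y_2^*,Y_3^*$ is not generic, so its three images in $V$ lie on one line through the origin. At most one image is non-zero, and they sum to zero. Hence every such triangle lies in $Z^3$.

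Let $\Gamma$ be the indicator tensor of these triangles. Let $E_i$ be the space of functions on $Y_i^*$ that vanish outside $Z$. Choose a basis for the functions on $Y_i^*$ such that $E_i$ and every $P_j(Y_i^*)$ are spanned by basis vectors. This is possible because any two flags have a common adapted basis. For a basis vector $f$, let $\deg f$ be the least $j$ with $f\in P_j(Y_i^*)$. The space $E_i\cap P_j(Y_i^*)$ is the kernel of the surjective restriction map $P_j(Y_i^*)\to P_j(Y_i\cap R_i)$. It follows that
\[
\sum_{\text{basis vectors }f\in E_i}\zeta^{\,\deg f-D/3}=\Delta_i.
\]

The tensor $\Gamma$ lies in $E_1\otimes E_2\otimes E_3$ and is given by a polynomial of degree at most $D$. So its expansion uses only products $f_1\otimes f_2\otimes f_3$ of basis vectors with $f_i\in E_i$ and $\sum_i\deg f_i\le D$. In each term of $\Gamma^{\otimes\ell}$, one of the three factors has degree at most $\ell D/3$. There are at most $\Delta_i^\ell$ such factors in position $i$. Thus $\Gamma^{\otimes\ell}$ has slice rank at most $\Delta_1^\ell+\Delta_2^\ell+\Delta_3^\ell$.

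On the other hand, take the family from (F3) in $Z^\ell$, or a single triple if $a=0$. Shift it by a uniformly random triple with sum zero. Each member lands in $Y_1^\ell\times Y_2^\ell\times Y_3^\ell$ with probability $\sigma^\ell$, where $\sigma=\sigma(Y_1,Y_2,Y_3)$. Hence $\Gamma^{\otimes\ell}$ restricts to a diagonal tensor with at least $\sigma^\ell\theta^{a\ell-o(\ell)}$ non-zero entries. By (F1), letting $\ell\to\infty$ gives $\sigma\theta^a\le\Delta_1+\Delta_2+\Delta_3$. Taking expectations over $R_1,R_2,R_3$ proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $p$ be the exponent of $G$. It is odd, since $G$ is non-abelian. Character degrees of $G$ are powers of $p$, so $d(G)\ge p$. If $p>4r^3$, then \eqref{eq:gowers} gives $\rho\ge n^4/(2r)$, which implies both parts. Assume from now on that $p\le4r^3$.

\begin{proof}[Proof of part (a)]
The sets $X_1=S^{-1}T$, $X_2=T^{-1}U$ and $X_3=U^{-1}S$ have density at least $1/r$ in $G$, and have exactly $\rho$ triangles. For independent uniform $s\in S$, $t\in T$ and $u\in U$, let
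\[
(g_1,g_2,g_3)=(s^{-1}t,\ t^{-1}u,\ u^{-1}s).
\]
This is a random triangle, and $g_i$ is uniform on $X_i$.

Let $F$ be as in Lemma~\ref{lem:local}. Let $\phi:F\to G$ be a random homomorphism, independent of the triangle, whose law is invariant under conjugation in $G$. Put $(h_1,h_2,h_3)=(1,g_1,g_1g_2)$ and
\[
\phi_i(w)=h_i^{-1}\phi(w)h_i,\qquad Y_i=\{w\in F:\ \phi_i(w)g_i\in X_i\}.
\]
Then $1\in Y_i$, and $\phi_1(w_1)g_1\cdot\phi_2(w_2)g_2\cdot\phi_3(w_3)g_3=\phi(w_1w_2w_3)$.

By conjugation invariance, $\phi_i$ is independent of $g_i$. Replacing $g_i$ by $\phi_i(h)g_i$ in the definition of $Y_i$ gives the set $Y_ih^{-1}$. So if $g_i$ were uniform on $G$, Lemma~\ref{lem:local}(i) would give $\E\,\iota(Y_i)\le3pe^{-k/36}$. Since $g_i$ is uniform on a set of density at least $1/r$, we lose at most a factor $r$. By Lemma~\ref{lem:local}(ii),
\begin{equation}\label{eq:master}
\E\,\sigma(Y_1,Y_2,Y_3)\ \le\ \E\,\#\{\text{generic triangles of }Y_1,Y_2,Y_3\}+9pr\,e^{-k/36}.
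\end{equation}
We apply this twice. Let $G'$ be the commutator subgroup of $G$, which is central, and put
\[
\mu=\Pr\big[(z_1g_1,\ z_2g_2,\ (z_1z_2)^{-1}g_3)\in X_1\times X_2\times X_3\big],
\]
where $z_1,z_2\in G'$ are uniform, and independent of each other and of the triangle.

\emph{First application.} Take $F=\F_p^k$ with $Z$ trivial, and let $\phi$ be a uniformly random homomorphism into $G'$. Then $\sigma=1$. For a generic triple, $(\phi(w_1),\phi(w_2))$ is uniform on $G'\times G'$, so the triple is a triangle of $Y_1,Y_2,Y_3$ with probability $\mu$. With $k=\lceil36\ln(18pr)\rceil$, inequality \eqref{eq:master} gives $1\le p^{2k}\mu+\frac12$. Hence $\mu\ge2^{-O(\log^2r)}$.

\emph{Second application.} Now let $k=\lceil36\ln(36pr/\mu)\rceil=O(\log^2r)$. Let $F_k$ be the free class-two group of exponent $p$ on $k$ generators, which has order $p^{k+\binom k2}$. Take $F=F_k\times\F_p^2$ and $Z=F_k'\times\F_p^2$. Let $\phi$ send the generators of $F_k$ to uniform elements of $G$, and the two generators of $\F_p^2$ to uniform elements of $G'$, all independently.

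More than half of the pairs in $Z^2$ have linearly independent components in $\F_p^2$. The image of such a pair is uniform on $G'\times G'$, so $\E\,\sigma\ge\mu/2$.

For a generic triple, the $F_k$-components of $w_1,w_2$ extend to a set of $k$ generators of $F_k$, by Burnside's basis theorem. These are free generators, because a surjective endomorphism of a finite group is an automorphism. Thus $(\phi(w_1),\phi(w_2))$ is uniform on $G\times G$, and the triple is a triangle of $Y_1,Y_2,Y_3$ with probability $\rho/|G|^2$. Inequality \eqref{eq:master} now gives
\[
\frac\mu2\le|F|^2\frac{\rho}{|G|^2}+\frac\mu4.
\]
Since $\log|F|=O(k^2\log p)=O(\log^5r)$ and $|G|\ge n^2$, we obtain $\rho\ge2^{-O(\log^5r)}n^4$. The claim follows from \eqref{eq:err}.
\end{proof}

\begin{proof}[Proof of part (b)]
This is the slice rank argument of \cite{BCC+17b}, combined with $p\le4r^3$. Take $F=G$ and $Z=G'$, so that $|G|=p^{k+a}$. Every monomial in the indicator of $w_1w_2w_3=1$ has degree at most $D/3$ in one of $w_1,w_2,w_3$. By \eqref{eq:psi}, this tensor has slice rank at most $3\Psi(G)\le3|G|e^{-(k+a)/36}$. Under the TPP, its restriction to $X_1\times X_2\times X_3$ is the matrix multiplication tensor. Now (F2) gives $k+a\le36\ln(3r)$, and so $2\log n\le(k+a)\log p=O(\log^2r)$.
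\end{proof}

\section{Towards the Tradeoff in All Finite Groups}

For class-two groups of prime exponent and large $n$, the optimal value of $\log(1/\cE)$ lies between $\Omega(\log^{5/4}r)$ and $O(\log^5r)$. For the exact TPP, the optimal value of $\log r$ lies between $\Omega(\log^{1/2}n)$ and $O(\log^{4/5}n)$. We do not know the right exponent in either case.

For arbitrary finite groups, the only lower bound we know comes from the removal lemma of Kr\'al', Serra and Vena \cite{KSV09}, as applied by Pratt \cite[Section 2.1]{Pra24}. Index $S,T,U$ by $\Z_n$. The $n^2\ge|G|/r$ triangles $(s_i^{-1}t_j,\,t_j^{-1}u_{i+j},\,u_{i+j}^{-1}s_i)$ are disjoint in each coordinate, so $\rho\ge\delta(r)n^4$ for some $\delta(r)>0$. The dependence on $r$ is of tower type. It remains open whether Theorem~\ref{thm:lower}(a) holds for every finite group, with some constant in place of $5$.

\appendix
\section{Omitted Proofs}

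We recall PolyForm and its analysis, which is essentially Theorems 5.6 and 5.10 of \cite{UW25}. Given an indexing triplet, order $S,T,U$ independently and uniformly at random, and draw independent uniform signs $\alpha_i,\beta_l,\gamma_j$. Form the product
\[
\Big(\sum_{i,j}\alpha_i\gamma_j\bA_{ij}\,s_i^{-1}t_j\Big)\Big(\sum_{j',l}\gamma_{j'}\beta_l\bB_{j'l}\,t_{j'}^{-1}u_l\Big)
\]
in the group algebra. The output $\bC_{il}$ is $\alpha_i\beta_l$ times the coefficient of $s_i^{-1}u_l$.

\begin{lemma}\label{lem:polyform}
The maximum of $\E\|\bC-\bA\bB\|_F^2/(\|\bA\|_F^2\|\bB\|_F^2)$ over non-zero real matrices lies in $[\cE,2\cE]$.
\end{lemma}

\begin{proof}
The terms with $j=j'$ contribute exactly $\bA\bB$. Of the $n^4-n^3$ quadruples $(s,t,t',u)$ with $t\ne t'$, exactly $\rho-n^3$ satisfy $s^{-1}t(t')^{-1}u\in S^{-1}U$. So each term $(i,j,j',l)$ with $j\ne j'$ reaches an output entry with probability $\cE$, and it reaches at most one. The sign products $\alpha_i\beta_l\gamma_j\gamma_{j'}$ of distinct terms are orthogonal, unless the terms differ by swapping $j$ and $j'$. Hence
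\[
\E\|\bC-\bA\bB\|_F^2\le2\cE\sum_{i,\,j\ne j',\,l}\bA_{ij}^2\bB_{j'l}^2\le2\cE\,\|\bA\|_F^2\|\bB\|_F^2.
\]
If $\bA$ is supported on its first column and $\bB$ on its second row, no swapped pairs occur, and the normalized error is exactly $\cE$.
\end{proof}

\end{document}
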